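# Worst-Case Obsolete Packet Ratio of Dual Updating Systems with General Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract**—When several sensors report the same process, some updates are overtaken and do not reduce the Age of Information (AoI). For two equally fast zero-wait sensors, this share is known to be about 25% when one service time is exponential and the other is exponential or deterministic. We determine how large it can be for independent stationary zero-wait sensors with arbitrary i.i.d. positive service times of finite mean. For two sensors, we find the infimum of the effective arrival rate for every pair of service rates. It follows that at most $(3-\sqrt5)/2\approx38.2\%$ of the updates are obsolete, and at most $3/8$ at equal rates. Both constants are sharp. For $n$ sensors, the worst-case share of useful updates lies between $2/(n+4)$ and $2/(n+1)$. This follows from a distribution-free inequality between the AoI tail and the effective arrival rate. Finally, for $n$ identical sensors of rate $\mu$, the worst-case effective arrival rate converges to $4\mu$, whereas under exponential service the rate grows like $\sqrt n$.

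**Index Terms**—Age of information, dual-queue, obsolete packets, effective arrival rate, extremal distributions.

## I. Introduction

A remote monitor in the Internet of Things acts on the freshest sample it has received. The time since that sample was generated is the Age of Information (AoI) [1]. A simple way to lower it is to let several sensors observe the same process and transmit over separate channels.

This redundancy has a cost. An update may arrive after a more recent one from another sensor, in which case it is *obsolete*: it has used a channel without refreshing the monitor. The rate of the remaining, useful updates is the *effective arrival rate*. Its reciprocal is the mean time between AoI drops, which enters the usual formulas for both average and peak AoI.

### A. Related Works

Kam et al. [2] studied out-of-order delivery in the M/M/2 and M/M/∞ queues and pointed out the resources lost to obsolete packets.

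The closest work is that of Chen et al. [3], whose model we adopt. They considered two zero-wait sensors, with two exponential service times (M-M) or one exponential and one deterministic service time (M-D). Along with the average and peak AoI, they obtained the effective arrival rate, which for the M-M system is $\mu_A+\mu_B-\mu_A\mu_B/(\mu_A+\mu_B)$. They observed that both systems waste about 25% of their updates at equal service rates.

Later work gave the AoI distribution of the M-M system [4], treated many exponential sensors [5], and analyzed discrete-time dual queues [6], [7]. Rossi et al. [8] recently computed the rate of useful updates for two parallel M/M/1 queues from the overtaking probability of a tagged packet. These works evaluate a system whose service distributions are given.

Talak et al. [9] optimized AoI over service distributions with a fixed mean, for single-server and infinite-server queues. We take that viewpoint for obsolete updates. We also use two known tools: the cycle representation of the AoI distribution [10], and the fact that the AoI of parallel channels is the minimum of the individual ages [11].

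### B. Motivation

Two quite different systems in [3] waste almost the same share of their updates. This raises the question of how far that finding extends when only the service rates are known.

Counting gives a first answer. The service interval of every update contains the service interval of a useful update, possibly itself. The effective arrival rate is therefore at least the largest service rate, and at least a share $1/n$ of the updates of $n$ sensors is useful. For two sensors this allows 50% waste. We are not aware of a better distribution-free bound. Any improvement must use independence, since the counting bound is attained by suitably scheduled service times (Remark 2).

### C. Main Contributions

All results concern independent stationary zero-wait sensors with i.i.d. positive service times of finite mean.

1. For two sensors with general service distributions, called the G-G system, we find the exact worst-case effective arrival rate for every pair of service rates. The worst-case obsolete packet ratio is $3/8$ at equal rates and $(3-\sqrt5)/2$ over all rates.
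2. For any number of sensors, we show that keeping the AoI at most $t$ for a fraction $1-\epsilon$ of the time requires an effective arrival rate of at least $2(1-\epsilon)/((1+\epsilon)t)$. We deduce that the worst-case useful share of $n$ sensors is $2/(n+O(1))$, asymptotically twice the counting bound.
3. For $n$ identical sensors of rate $\mu$, we show that the worst-case effective arrival rate tends to $4\mu$.

Section II gives the model and states the results. Section III treats two sensors and Section IV treats $n$ sensors. Section V evaluates the bounds, and Section VI concludes.

## II. System Model and Main Results

### A. Multi-Queue Model

There are $n$ sensors and one monitor. Each sensor generates a new update at the moment its previous update is delivered. The service times of sensor $i$ are i.i.d. copies of a random variable $S_i>0$ with distribution function $F_i$ and mean $m_i=1/\mu_i<\infty$. We write $S_i'$ for an independent copy of $S_i$, and $x^+=\max\{x,0\}$.

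The delivery epochs of the sensors form independent stationary renewal processes. In particular, periodic sensors have independent uniform phases, over which all expectations are averaged. Almost surely, no two sensors share an epoch.

Let $\Delta_i$ be the stationary age of the latest update delivered by sensor $i$. The AoI at the monitor is $\Delta=\min_i\Delta_i$. An update is obsolete if its service interval contains that of an update of another sensor, and useful otherwise. The effective arrival rate $\lambda$ is the expected number of useful deliveries per unit time. The obsolete packet ratio is

$$\eta=1-\frac{\lambda}{\mu_1+\dots+\mu_n}.$$

For $t\ge0$, define $V_i(t)=\Pr\{\Delta_i>t\}$ and

$$h_i(t)=\mathbb E\big[\min\{S_i',(t-S_i)^+\}\big]=\int_0^tF_i(s)\big(1-F_i(t-s)\big)\,ds. \tag{1}$$

The following lemma collects routine facts in the spirit of [8], [10], [11].

**Lemma 1.** *We have $V_i=1-\mu_ih_i$ and*

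$$\lambda=\sum_{i=1}^n\mu_i\,\mathbb E\Big[\prod_{j\ne i}V_j(S_i)\Big]. \tag{2}$$

*Moreover, $V_i$ is absolutely continuous, $0\le-V_i'\le\mu_iF_i$ almost everywhere, and $V_i(t)\ge\Pr\{S_i\ge t\}$.*

*Proof:* Deferred to Appendix A. ∎

### B. Summary of the Main Results

For $n=2$, the sensors are called A and B.

**Proposition 1.** *In every G-G system with $\mu_A\ge\mu_B$,*

$$\lambda\ \ge\ \lambda^*:=\mu_A+\frac{\big[(2\mu_B-\mu_A)^+\big]^2}{4\mu_B}. \tag{3}$$

*For each such pair of rates, the infimum of $\lambda$ over the service distributions is $\lambda^*$ and the supremum is $\mu_A+\mu_B$.*

*Proof:* See Section III-B. ∎

**Proposition 2.** *Every G-G system satisfies*

$$\eta\le\frac{3-\sqrt5}{2}.$$

*If $\mu_A=\mu_B$, then $\eta\le3/8$. Neither constant can be lowered.*

*Proof:* See Section III-C. ∎

*Remark 1.* The guaranteed useful share is $(\sqrt5-1)/2$, the reciprocal of the golden ratio. By (3), adding a sensor with $\mu_B\le\mu_A$ raises the effective arrival rate for all service distributions exactly when $\mu_B>\mu_A/2$. An equally fast sensor always raises it by at least 25%, compared with 50% in the M-M system.

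**Proposition 3.** *For every $n\ge1$ and $t>0$,*

$$\Pr\{\Delta>t\}\ \ge\ \frac{2-\lambda t}{2+\lambda t}. \tag{4}$$

*Proof:* See Section IV-B. ∎

A single sensor with constant service time $t/2$ gives equality in (4).

**Proposition 4.** *Let $\rho_n$ be the infimum of $1-\eta$ over all rates and service distributions of $n$ sensors. Then*

$$\frac{2}{n+4}\le\rho_n\le\frac{2}{n+1}.$$

*Proof:* See Section IV-C. ∎

*Remark 2.* The lower bound improves on counting when $n\ge5$. Without the independence assumptions, counting is optimal for every $n\ge2$. Let sensor $i$ have the epochs

$$k,\quad k+\tfrac14,\quad\text{and}\quad k+j+\tfrac12\quad(1\le j\le n-2)$$

for every integer $k\equiv i\pmod n$. Each sensor has rate 1, and only the updates $[k,k+\frac14]$ are useful. Hence $1-\eta=1/n$.

**Proposition 5.** *Let $c_n$ be the infimum of $\lambda/\mu$ over systems of $n\ge3$ sensors with a common service distribution of rate $\mu$. Then*

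$$4\left(\sqrt{\frac n{n-1}}+\frac2{\sqrt n}\right)^{-2}\le c_n\le4-\frac4n. \tag{5}$$

*In particular, $c_n\to4$.*

*Proof:* See Section IV-D. ∎

## III. Effective Arrival Rate of the G-G System

For two sensors, Lemma 1 gives

$$\lambda=\mu_A+\mu_B-\mu_A\mu_BH,\qquad\eta=\frac{H}{m_A+m_B}, \tag{6}$$

where

$$H=\mathbb E[h_B(S_A)]+\mathbb E[h_A(S_B)].$$

The two terms account for the obsolete updates of A and of B, respectively. We must maximize $H$ over two distributions with given means. At equal rates the extremal construction is asymmetric, and either sensor can play either role in it. We break this symmetry by comparing the medians of the service times.

### A. Obsolete Update Analysis

Fix $p\in[\frac12,1]$ and let $q=1-p$. Define $\ell_i(t)=\mathbb E[\min\{S_i,t\}]$ and

$$\kappa(\gamma)=2pq\min\{\gamma,\tfrac12\}+(p-q)\big(\gamma-\tfrac12\big)^+,\qquad0\le\gamma\le1.$$

The function $\kappa$ is nonnegative and nondecreasing.

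**Lemma 2.** *For every $b>0$,*

$$h_A(b)\le qb+(p-q)\ell_A(b)-b\,\kappa\big(\Pr\{S_A>b\}\big).$$

*Proof:* Deferred to Appendix B. ∎

Let $Q_i(v)=\inf\{s:F_i(s)\ge v\}$ for $0<v<1$. The next lemma is the main step.

**Lemma 3.** *If $Q_A(\frac12)\le Q_B(\frac12)$, then for every $p\in[\frac12,1]$,*

$$H\le p^2m_A+q\,m_B. \tag{7}$$

*Proof:* Put

$$M=\mathbb E[\min\{S_A,S_B\}],\qquad\gamma(v)=\Pr\{S_A>Q_B(v)\},$$

$$J=\int_0^\infty\big(q-F_B(s)\big)^+ds=\int_0^qQ_B(v)\,dv.$$

The function $\gamma$ is nonincreasing. By the assumption on the medians, $\gamma(v)\le\frac12$ for $v\ge\frac12$.

*1) Obsolete updates of A.* Expand (1) around the constant $q$ and use $\int_0^aF_B(s)\,ds=a-\ell_B(a)$. This gives the identity

$$h_B(a)=p^2a-(p-q)\ell_B(a)-\int_0^a\big(F_B(s)-q\big)\big(F_B(a-s)-q\big)\,ds. \tag{8}$$

For real $x$ and $y$ we have $-xy\le(-x)^+y^++x^+(-y)^+$. By the symmetry $s\leftrightarrow a-s$, the last term of (8), including its sign, is at most

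$$2\int_0^a\big(q-F_B(s)\big)^+\big(F_B(a-s)-q\big)^+ds\le2J\big(\Pr\{S_B<a\}-q\big)^+.$$

Also,

$$\big(\Pr\{S_B<a\}-q\big)^+=\int_q^1\mathbf 1\{Q_B(v)<a\}\,dv.$$

Setting $a=S_A$ and taking expectations yields

$$\mathbb E[h_B(S_A)]\le p^2m_A-(p-q)M+2J\int_q^1\gamma(v)\,dv. \tag{9}$$

*2) Obsolete updates of B.* Apply Lemma 2 with $b=Q_B(v)$ and integrate over $v$:

$$\mathbb E[h_A(S_B)]\le q\,m_B+(p-q)M-\int_0^1Q_B(v)\,\kappa(\gamma(v))\,dv. \tag{10}$$

*3) Comparison of the remainders.* The terms in $M$ cancel when (9) and (10) are added. It remains to prove

$$\int_0^1Q_B(v)\,\kappa(\gamma(v))\,dv\ge2J\int_q^1\gamma(v)\,dv. \tag{11}$$

If $q=0$, then $J=0$ and (11) holds. Let $q>0$. For $v\le q$ we have $\kappa(\gamma(v))\ge\kappa(\gamma(q))$, and for $v\ge q$ we have $Q_B(v)\ge J/q$. The left side of (11) is therefore at least

$$J\left[\kappa(\gamma(q))+\frac1q\int_q^1\kappa(\gamma(v))\,dv\right]. \tag{12}$$

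Write $\gamma=\gamma_1+\gamma_2$ with $\gamma_1=\min\{\gamma,\frac12\}$ and $\gamma_2=(\gamma-\frac12)^+$, and let $I_k=\int_q^1\gamma_k(v)\,dv$. Both functions are nonincreasing, and $\gamma_2$ vanishes on $[\frac12,1)$. Hence

$$I_1\le p\,\gamma_1(q),\qquad I_2\le\big(\tfrac12-q\big)\gamma_2(q)=\tfrac{p-q}{2}\,\gamma_2(q).$$

It follows that $\kappa(\gamma(q))\ge2qI_1+2I_2$. Since $\kappa(\gamma)\ge2pq\gamma_1$, the second term in the bracket of (12) is at least $2pI_1$. The bracket is thus at least $2(I_1+I_2)$, which proves (11). ∎

### B. Minimum Effective Arrival Rate

We now prove Proposition 1, in which $m_A\le m_B$.

*1) The case $m_B\ge2m_A$.* By (1), $h_B(a)\le\mathbb E[(a-S_B)^+]$ and $h_A(b)\le\ell_A(b)$. Therefore

$$H\le\mathbb E[(S_A-S_B)^+]+\mathbb E[\min\{S_A,S_B\}]=m_A,$$

and (6) gives $\lambda\ge\mu_A=\lambda^*$. Constant service times give equality.

*2) The case $m_B<2m_A$.* Choose $p=m_B/(2m_A)\in[\frac12,1)$. If $Q_A(\frac12)\le Q_B(\frac12)$, Lemma 3 gives

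$$H\le(p^2+2pq)m_A=(1-q^2)m_A.$$

Otherwise, apply Lemma 3 with the sensors exchanged and with parameter $\frac12$. As $q\le\frac12$,

$$H\le\frac{m_B}4+\frac{m_A}2=\Big(1-\frac q2\Big)m_A\le(1-q^2)m_A.$$

In both situations, (6) gives $\lambda\ge\mu_A+q^2\mu_B$. This equals $\lambda^*$ because $q=1-\mu_A/(2\mu_B)$.

For sharpness, take a small $\varepsilon>0$ and let

$$S_A=m_A,\qquad S_B=\begin{cases}\varepsilon&\text{with probability }\dfrac{2m_A-m_B}{2m_A-\varepsilon},\\[2mm]2m_A&\text{otherwise.}\end{cases} \tag{13}$$

Then $\mathbb E[S_B]=m_B$. Every long update of B is overtaken by A, while a run of short updates of B overtakes the update that A is serving. As $\varepsilon\to0$, the probability in (13) tends to $q$, and (1) gives

$$\mathbb E[h_B(S_A)]\to pq\,m_A,\qquad\mathbb E[h_A(S_B)]\to p\,m_A.$$

Thus $H\to(1-q^2)m_A$ and $\lambda\to\lambda^*$.

*3) The supremum.* Let $S_B=m_B$. Let $S_A$ equal $\varepsilon$ with probability $1-\varepsilon$, and otherwise take the value that makes its mean $m_A$. For small $\varepsilon$,

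$$\mathbb E[h_B(S_A)]\le\varepsilon m_B,\qquad h_A(m_B)\le\ell_A(m_B)\le\varepsilon+\varepsilon m_B.$$

Hence $H\to0$ and $\lambda\to\mu_A+\mu_B$. Proposition 1 follows.

### C. Maximum Obsolete Packet Ratio

Label the sensors so that $m_A\le m_B$. If $m_B\ge2m_A$, then $\eta\le m_A/(m_A+m_B)\le\frac13$.

Otherwise, Section III-B shows that the supremum of $\eta$ at the given rates is $(2p-p^2)/(1+2p)$, where $p=m_B/(2m_A)$. At equal rates $p=\frac12$, and this value is $3/8$.

Let $c=(3-\sqrt5)/2$. Since $(1-c)^2=c$,

$$c-\frac{2p-p^2}{1+2p}=\frac{\big(p-(1-c)\big)^2}{1+2p}\ge0.$$

Equality holds at $p=(\sqrt5-1)/2$, that is, at $\mu_B/\mu_A=(1+\sqrt5)/4$. Since $c>\frac13$, Proposition 2 follows.

## IV. Effective Arrival Rate of the $n$-Sensor System

With more sensors, one useful update can make many others obsolete, and the sensors can no longer be compared in pairs. We instead write each sensor as a mixture of three elementary types. Formula (2) is affine in each sensor, so it can be bounded one combination of types at a time.

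Let $u(t)=\Pr\{\Delta>t\}=\prod_iV_i(t)$. By rescaling time, it suffices to prove (4) for $t=1$.

### A. Sensor Decomposition

A *profile* $(\nu,W)$ consists of a finite measure $\nu$ on $[0,1)$ and an absolutely continuous nonincreasing function $W:[0,1]\to[0,1]$ such that

$$W(0)=1,\qquad-W'(r)\le\nu([0,r])\ \text{ for almost every }r.$$

Integrating shows that every profile satisfies

$$W(r)\ge1-\int(r-y)^+\,\nu(dy). \tag{14}$$

The *merge* of profiles $(\nu_i,W_i)$ is defined by

$$W=\prod_iW_i,\qquad\nu(dy)=\sum_i\prod_{j\ne i}W_j(y)\,\nu_i(dy). \tag{15}$$

It is again a profile. Indeed, since each $W_j$ is nonincreasing,

$$-W'(r)\le\sum_i\nu_i([0,r])\prod_{j\ne i}W_j(r)\le\nu([0,r]).$$

We call $\nu([0,1))$ the *mass* of the merge.

By Lemma 1, sensor $i$ defines a profile, with $\nu_i(dy)=\mu_iF_i(dy)$ on $[0,1)$ and $W_i=V_i$. The merge of these profiles has $W=u$. Denote its mass by $x$. By (2), $x\le\lambda$.

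We use three kinds of *elementary* profiles, where $\delta_s$ is the unit mass at $s$.

- The *empty* profile has $\nu=0$ and $W=1$.
- A *single* with parameter $s\in(0,1)$ has
$$\nu=\frac{\delta_s}{1-s},\qquad1-W(r)=\frac{(r-s)^+}{1-s}.$$
- A *pair* with parameters $s,s'>0$, where $s+s'\le1$, has
$$\nu=\frac{\delta_s+\delta_{s'}}{s+s'},\qquad1-W(r)=\frac{\min\{s',(r-s)^+\}+\min\{s,(r-s')^+\}}{s+s'}.$$

**Lemma 4.** *The profile of sensor $i$ is the expectation of a random elementary profile with the following law:*

- *a pair, with weight $\frac12\mu_i(s+s')F_i(ds)F_i(ds')$ on $s+s'\le1$;*
- *a single, with weight $\mu_i(1-s)\Pr\{S_i'>1-s\}F_i(ds)$ on $s<1$;*
- *empty, with probability $V_i(1)$.*

*Proof:* By the symmetry between $s$ and $s'$, pairs contribute $\mu_i\Pr\{S_i'\le1-s\}F_i(ds)$ to the expected measure. Singles contribute $\mu_i\Pr\{S_i'>1-s\}F_i(ds)$. The sum is $\nu_i$.

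For $r\le1$, pairs and singles contribute to the expectation of $1-W(r)$ the amounts

$$\mu_i\mathbb E\big[\min\{S_i',(r-S_i)^+\};\,S_i+S_i'\le1\big]\quad\text{and}\quad\mu_i\mathbb E\big[(r-S_i)^+;\,S_i+S_i'>1\big].$$

On the second event, $(r-S_i)^+\le S_i'$. The sum is therefore $\mu_ih_i(r)=1-V_i(r)$. Pairs and singles have $W(1)=0$, so their total weight is $1-V_i(1)$, and the weights form a probability law. ∎

**Lemma 5.** *If a family of elementary profiles contains a pair, or at least two singles, then its merge has mass at least 2.*

*Proof:* Let $X$ be the mass. Suppose first that profile 1 is a pair with parameters $s,s'$. Let $(\tilde\nu,\tilde W)$ be the merge of the other profiles, taken to be empty if $n=1$. By (15) and (14),

$$\begin{aligned}(s+s')X&=\tilde W(s)+\tilde W(s')+\int(s+s')W_1(y)\,\tilde\nu(dy)\\&\ge2+\int\Big[(s+s')W_1(y)-(s-y)^+-(s'-y)^+\Big]\tilde\nu(dy).\end{aligned}$$

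We have $s'-\min\{s',(y-s)^+\}\ge(s'-y)^+$, and likewise with $s$ and $s'$ exchanged. The integrand is thus nonnegative, and $X\ge2/(s+s')\ge2$.

Suppose next that there is no pair. Let $s_1\le s_2$ be the two smallest parameters of the singles. Their terms in (15) give

$$X\ge\frac1{1-s_1}+\frac1{1-s_2}\cdot\frac{1-s_2}{1-s_1}=\frac2{1-s_1}\ge2.\qquad∎$$

### B. AoI Tail Analysis

If $\lambda\ge2$, then (4) is trivial at $t=1$. Assume $\lambda<2$.

Draw the elementary profiles of Lemma 4 independently for all sensors, and let $X$ be the mass of their merge. By (15) and independence, $\mathbb E[X]=x$.

All profiles are empty with probability $u(1)$. In every other outcome, Lemma 5 gives $X\ge2$, unless one profile is a single and the rest are empty. In that outcome $X=1/(1-s)$. Consequently,

$$x\ge2\big(1-u(1)\big)-\sum_id_i\prod_{j\ne i}V_j(1), \tag{16}$$

where $d_i$ is the integral of $2-1/(1-s)$ against the weight of the singles:

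$$d_i=\mu_i\,\mathbb E\big[1-2S_i;\ S_i<1<S_i+S_i'\big].$$

Split this expectation according to whether $S_i'<1$. The part with $S_i'<1$ is taken over an event that is symmetric in $S_i$ and $S_i'$. Its integrand may therefore be replaced by $1-S_i-S_i'$, which is negative on that event. Bounding the other part and using Lemma 1, we get

$$d_i\le\mu_i\Pr\{S_i'\ge1\}\,\mathbb E[(1-2S_i)^+]\le V_i(1)\,\mu_i\mathbb E[(1-2S_i)^+]. \tag{17}$$

Next, (14) and $x<2$ give $u(s)\ge1-xs\ge1-2s$ on $[0,1]$. Hence $(1-2s)^+\le\prod_{j\ne i}V_j(s)$ on this interval, and

$$\sum_i\mu_i\mathbb E[(1-2S_i)^+]\le x. \tag{18}$$

Combining (16)–(18) yields $x\ge2(1-u(1))-x\,u(1)$. Since $x\le\lambda$,

$$\lambda\big(1+u(1)\big)\ge2\big(1-u(1)\big).$$

This is (4) at $t=1$, and Proposition 3 follows.

### C. Useful Share of Arbitrary Sensors

Proposition 3 implies $u(t)\ge(2-\lambda t)/4$ for $\lambda t\le2$. The same bound holds trivially for larger $t$. By (2),

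$$\lambda\ge\sum_i\mu_i\mathbb E[u(S_i)]\ge\sum_i\mu_i\,\frac{2-\lambda m_i}{4}=\frac12\sum_i\mu_i-\frac{n\lambda}4.$$

Thus $\lambda\ge\frac2{n+4}\sum_i\mu_i$.

For the upper bound, let $S_1=1$ and $S_2=\dots=S_n=2$. Then $V_1(2)=0$, and $V_j(1)=1$ for $j\ge2$. Formula (2) gives $\lambda=1$, while $\sum_i\mu_i=(n+1)/2$. Proposition 4 follows.

### D. Effective Arrival Rate of Identical Sensors

We drop the sensor index. Formula (2) becomes

$$\lambda/\mu=n\,\mathbb E[V(S)^{n-1}], \tag{19}$$

and this ratio is unchanged when time is rescaled.

*1) Lower bound.* Take $\mu=1$ and let $g=-V'$, so that $g\le F$. We use the square-root substitution familiar from the minimization of Fisher information [12]. Put $w=V^{n/2}$ and $I=\int_0^\infty w'(t)^2dt$.

Since $V(s)^{n-1}=(n-1)\int_s^\infty V^{n-2}g\,dt$, Fubini's theorem gives

$$\lambda=n(n-1)\int_0^\infty FgV^{n-2}dt\ge n(n-1)\int_0^\infty g^2V^{n-2}dt=\frac{4(n-1)}n\,I. \tag{20}$$

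The Cauchy–Schwarz inequality gives $w(s)\ge1-\sqrt{sI}$. Also $V^{n-1}\ge w^2$ and $\mathbb E[\sqrt S]\le1$. From (19),

$$\sqrt{\lambda/n}\ge\sqrt{\mathbb E[w(S)^2]}\ge\mathbb E[w(S)]\ge1-\sqrt I. \tag{21}$$

Together, (20) and (21) yield

$$1\le\sqrt\lambda\left(\frac1{\sqrt n}+\frac12\sqrt{\frac n{n-1}}\right),$$

which is the lower bound in (5).

*2) Upper bound.* Let $L=1-2/n$ and consider the distribution

$$F(s)=\frac2{n(1-s)},\qquad0\le s\le L,$$

with mean $m=\int_0^L(1-F(s))\,ds$. It has an atom of size $2/n$ at zero, which we remove at the end. Define $h$ by (1), and let $V=1-h/m$.

For $0<t\le L$, both $F(s)$ and $1-F(t-s)$ are nondecreasing in $s$. Chebyshev's integral inequality, followed by the monotonicity of $1-F$, gives

$$h(t)\ge\int_0^tF(s)\,ds\cdot\frac1t\int_0^t\big(1-F(s)\big)\,ds\ge\frac mL\cdot\frac2n\ln\frac1{1-t}.$$

Therefore $1-V(t)\ge\frac2{n-2}\ln\frac1{1-t}$, and

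$$V(t)^{n-1}\le e^{-(n-1)(1-V(t))}\le(1-t)^2.$$

The right side of (19) is thus at most

$$2+\int_0^L(1-t)^2\,\frac{2}{(1-t)^2}\,dt=4-\frac4n.$$

Finally, replace $S$ by the positive service time $S+\varepsilon$. Its AoI tail satisfies

$$V_\varepsilon(t+\varepsilon)=1-\frac{\mathbb E[\min\{S'+\varepsilon,(t-S)^+\}]}{m+\varepsilon}\to V(t)\quad\text{as }\varepsilon\to0.$$

Bounded convergence in (19) gives $c_n\le4-4/n$. Proposition 5 follows.

## V. Numerical Results

The values in this section are evaluations of exact formulas.

Table I compares the systems of [3] with the worst case as the rate ratio $r=\mu_B/\mu_A$ varies. By Proposition 1, the supremum of $\eta$ is $r/(1+r)$ for $r\le\frac12$, and $(4r-1)/(4r(1+r))$ for $\frac12\le r\le1$. When A is exponential with rate 1, (1) gives

$$H=1-\big(\mathbb E[e^{-S_B}]\big)^2-\mathbb E[S_Be^{-S_B}], \tag{22}$$

from which the M-M and M-D columns follow.

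**Table I.** Obsolete packet ratio of two sensors.

| $\mu_B/\mu_A$ | M-M | M-D | Supremum over G-G |
|---|---|---|---|
| $0.25$ | 16.0% | 18.5% | 20.0% |
| $0.5$ | 22.2% | 23.7% | 33.3% |
| $(1+\sqrt5)/4$ | 24.7% | 24.9% | 38.2% |
| $1$ | 25.0% | 24.8% | 37.5% |

The M-M ratio increases until the rates are equal, whereas the worst-case ratio peaks at unequal rates. The level of 25% can be exceeded even when A remains exponential. If $S_B$ equals $\varepsilon$ or $2-\varepsilon$ with equal probability, then (22) gives $\eta\approx27.1\%$ in the limit $\varepsilon\to0$.

Table II concerns identical sensors. For exponential service, (19) equals $n\int_0^\infty(1+t)^{n-1}e^{-nt}dt$, which is asymptotic to $\sqrt{\pi n/2}$ by Laplace's method.

**Table II.** Normalized effective arrival rate $\lambda/\mu$ of $n$ identical sensors.

| $n$ | Deterministic | Exponential | Bounds (5) on the infimum |
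|---|---|---|---|
| 10 | 10 | 3.66 | $[1.40,\ 3.6]$ |
| 100 | 100 | 12.21 | $[2.75,\ 3.96]$ |
| 1000 | 1000 | 39.30 | $[3.53,\ 3.996]$ |

The unfavorable distribution of Section IV-D depends on $n$. The last column thus describes what can be guaranteed when only $n$ and the mean service time are known.

## VI. Conclusion

We determined how much of the traffic of independent stationary zero-wait sensors with i.i.d. service times can be obsolete. For two sensors, the worst-case effective arrival rate is given by (3) for every pair of rates. The 25% waste of the M-M and M-D systems extends to a sharp distribution-free limit of $3/8$ at equal rates and $(3-\sqrt5)/2$ overall. For $n$ sensors, the guaranteed useful share lies between $2/(n+4)$ and $2/(n+1)$. For identical sensors it is asymptotic to $4/n$. The exact value of $\rho_n$ for $n\ge3$ remains open.

## Appendix

### A. Proof of Lemma 1

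Between two consecutive deliveries of sensor $i$, its age rises at unit speed from $S_i$ to $S_i+S_i'$. It is at most $t$ for a time $\min\{S_i',(t-S_i)^+\}$. By the Palm inversion formula [13], the stationary probability of an event is the rate of cycles times the expected time per cycle during which it holds. Hence $1-V_i(t)=\mu_ih_i(t)$.

The integral form in (1) follows by integrating the tail of the minimum of two independent variables. We can also write

$$h_i(t)=\int_0^t\Pr\{S_i\le y<S_i+S_i'\}\,dy,$$

which gives absolute continuity and $0\le-V_i'\le\mu_iF_i$. Moreover, $h_i(t)\le m_i\Pr\{S_i<t\}$, so $V_i(t)\ge\Pr\{S_i\ge t\}$.

Now consider an update of sensor $i$ with service time $s$. Up to a null event, it is useful exactly when every other sensor's age exceeds $s$ at its delivery. The other sensors are stationary and independent of each other and of sensor $i$. Given all epochs of sensor $i$, this event therefore has probability $\prod_{j\ne i}V_j(s)$. Updates of sensor $i$ with service time in $ds$ are delivered at rate $\mu_iF_i(ds)$. Integrating and summing over $i$ proves (2). ∎

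### B. Proof of Lemma 2

By scaling, take $b=1$. Let $\gamma=\Pr\{S_A>1\}$ and $z=\mathbb E[S_A\mid S_A\le1]\in[0,1]$, with $z=0$ if $\gamma=1$. Then $\ell_A(1)=\gamma+(1-\gamma)z$.

In (1), only the event $S_A\le1$ contributes. Separating $S_A'>1$ from $S_A'\le1$ gives

$$h_A(1)\le\gamma(1-\gamma)(1-z)+(1-\gamma)^2\min\{z,1-z\}.$$

Hence $q+(p-q)\ell_A(1)-h_A(1)\ge\sigma(z)$, where

$$\sigma(z)=q+(p-q)\big(\gamma+(1-\gamma)z\big)-\gamma(1-\gamma)(1-z)-(1-\gamma)^2\min\{z,1-z\}.$$

The function $\sigma$ is affine on $[0,\frac12]$ and on $[\frac12,1]$, and

$$\sigma(0)=pq+(\gamma-q)^2,\qquad\sigma(\tfrac12)=p\gamma,\qquad\sigma(1)=p.$$

It suffices to compare these three values with $\kappa(\gamma)$.

Both slopes of $\kappa$, namely $2pq$ and $p-q$, are at most $p$. Thus $\kappa(\gamma)\le p\gamma\le p$.

If $\gamma\le\frac12$, then $\kappa(\gamma)\le pq\le\sigma(0)$. If $\gamma>\frac12$, then

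$$(\gamma-q)^2\ge2\big(\gamma-\tfrac12\big)\big(\tfrac12-q\big)=(p-q)\big(\gamma-\tfrac12\big),$$

so again $\kappa(\gamma)\le\sigma(0)$. ∎
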